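# How bad can the centroid of a convex region be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For arbitrary demand, the minisum cost of the centroid may approach $\sigma+1$ times the optimum, where $\sigma$ is the skewness of the gauge measuring distance. This note studies the same ratio for demand spread uniformly over a convex body in $\mathbb R^d$.

We find its exact supremum for every gauge whose dual unit ball is a zonoid. It equals $8(2+\sqrt2)/27\approx1.0116$ for each norm in the plane, and stays below $1.0615$ for Euclidean distance in any dimension.

Over all gauges of skewness $\sigma$, however, the supremum is $(\sigma+1)(1-\Theta(1/\ln d))$, where the upper bound uses a recent Gaussian comparison theorem. Over polyhedral gauges with at most $N$ facets, in unrestricted dimension, it is $(\sigma+1)(1-(1+o(1))/\ln N)$. For the $\ell_p$ norm it is $2-\Theta(1/\sqrt p+1/\ln d)$.

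*Keywords:* Fermat–Weber problem; 1-median; Regional demand; Gauge; Skewness

## 1. Introduction

When customers are numerous, the destinations of a Fermat–Weber problem are often replaced by a region. Let $K\subset\mathbb R^d$ be a convex body, i.e. a compact convex set with interior points, and let $X$ be uniformly distributed on $K$. Let $\nu$ be a gauge, i.e. a finite, convex, positively homogeneous function that is positive outside the origin. The problem is

$$\min\{\,f(x)=\mathbb E\,\nu(X-x)\mid x\in\mathbb R^d\,\}.$$

Any optimal solution $m$ is called a 1-median. Its popular substitute is the centroid $g=\mathbb EX$.

Let $\sigma=\max\{\nu(-x)\mid\nu(x)=1\}$ be the skewness of $\nu$. Plastria (2016) showed for finite destination sets that $f(g)\le(\sigma+1)f(m)$. His argument applies to any demand, since

$$\nu(X-g)\le\nu(X-m)+\sigma\nu(g-m),\qquad \nu(g-m)\le f(m).\tag{1}$$

Two destinations with very unequal weights come arbitrarily close to this factor. He also discussed experiments of Kuo in which the centroid did very well on uniformly generated destinations, and attributed this success to the central symmetry of the sampling distribution.

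What would such experiments have shown on a convex region without symmetry? For large samples the observed ratio tends to $f(g)/f(m)$, so we are asking for

$$R(\nu)=\sup_K\frac{f(g)}{f(m)},$$

the supremum being over all convex bodies in $\mathbb R^d$.

Regional demand has been studied algorithmically, e.g. by Fekete, Mitchell, and Beurer (2005). Carmi, Har-Peled, and Katz (2005) and Dumitrescu, Jiang, and Tóth (2011) compare $f(m)$ with the diameter of a planar convex body. We have found no earlier study of $R(\nu)$, nor any general bound on it better than $\sigma+1$.

The answer has two sides. For planar norms and for Euclidean distance, convexity alone makes the centroid excellent (Section 2). Yet no factor below $\sigma+1$ holds for all gauges in all dimensions (Section 3). Sections 4 and 5 determine how fast $\sigma+1$ is approached.

Our bad regions will be very thin, and the following observation allows us to flatten them completely.

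**Lemma 1.** *If $A:\mathbb R^d\to\mathbb R^d$ is linear and $Z=AX$, then $\mathbb E\nu(Z-\mathbb EZ)\le R(\nu)\,\mathbb E\nu(Z-x)$ for all $x$.*

**Proof.** For invertible $A$ this holds by definition, and both sides are continuous in $A$. □

We write $t_+=\max(t,0)$, $t_-=(-t)_+$, and $\mathbb E[\,\cdot\,;\Omega]$ for an expectation restricted to the event $\Omega$. The letters $c,C$, with or without indices, denote positive absolute constants.

Any nonconstant affine function $\zeta$ of $X$ has a log-concave density and a log-concave survival function. If it has mean $0$ and standard deviation $s$, then

$$\mathbb P(\zeta\ge0)\ge1/e,\qquad \mathbb P(|\zeta|>ts)\le e^{1-t},\qquad \mathbb E\zeta_+\ge s/8.\tag{2}$$

See Lovász and Vempala (2007, Section 5). The last inequality follows from their bound $1/s$ on the density.

## 2. Comparison in value for zonoidal gauges

Call $\nu$ *zonoidal* if its dual unit ball is a zonoid, not necessarily centred at the origin. This means that

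$$\nu(x)=\|x\|-\langle a,x\rangle,\qquad \|x\|=\int|\langle u,x\rangle|\,d\pi(u),\tag{3}$$

for some vector $a$ and some finite measure $\pi$ on the unit sphere. All norms in the plane, and the $\ell_p$ norms with $1\le p\le2$, have such a representation (Bolker, 1969). So do their skewed versions in the sense of Plastria (1992), which model travel in a wind or current.

Put

$$r=\frac{\sigma}{\sigma+1},\qquad \rho_d(\sigma)=\frac{d^d}{(d+1)^{d+1}}\cdot\frac1{r\,(1-r^{1/d})}.$$

We start with the one-dimensional gauges $\tau_q(t)=t_+-qt$, where $0<q<1$. As in Grünbaum (1960), the Brunn–Minkowski inequality leads to a comparison with a cone.

**Lemma 2.** *Let $\xi=\langle u,X\rangle$ with $u\ne0$, and let $1-r\le q\le r$. Then for all real $x$,*

$$\mathbb E\tau_q(\xi-\mathbb E\xi)\le\rho_d(\sigma)\,\mathbb E\tau_q(\xi-x).$$

*If $K$ is a cone, $\xi$ is the height above its base and $q=r$, equality holds for some $x$.*

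**Proof.** For $s\in[0,1]$ define $T(s)$ in the range of $\xi$ by $\mathbb P(\xi\ge T(s))=s$, and put

$$\Lambda(q)=\int_0^q(T(s)-\mathbb E\xi)\,ds.$$

Then

$$\mathbb E\tau_q(\xi-x)=\int_0^1(T(s)-x)_+\,ds-q(\mathbb E\xi-x)\ge\Lambda(q),$$

with equality at $x=T(q)$. For $v=\mathbb P(\xi\ge\mathbb E\xi)$ we also have $\mathbb E\tau_q(\xi-\mathbb E\xi)=\Lambda(v)=\max\Lambda$. So we must bound $\Lambda(v)/\Lambda(q)$.

By the Brunn–Minkowski inequality, $t\mapsto\mathbb P(\xi\ge t)^{1/d}$ is concave and decreasing on the range of $\xi$. Its inverse $z\mapsto T(z^d)$ is therefore concave and decreasing. Hence $-T'(s)=k(s)s^{1/d-1}$ with $k\ge0$ nondecreasing. Integration by parts gives

$$\Lambda(q)=\int_0^1\Gamma(q,s)\,k(s)\,s^{1/d-1}\,ds,\qquad \Gamma(q,s)=\min(q,s)-qs.$$

For the cone, $k$ is constant and $\Lambda$ is proportional to $\Lambda_0(q)=q-q^{1+1/d}$. Since $\rho_d(\sigma)=\max\Lambda_0/\Lambda_0(r)$, this proves the equality statement.

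Suppose $v\le q$. On $(0,v]$, $[v,q]$ and $[q,1)$ the quotient $\Gamma(v,s)/\Gamma(q,s)$ equals respectively

$$\frac{1-v}{1-q},\qquad\frac{v(1-s)}{s(1-q)},\qquad\frac vq,$$

so it is nonincreasing in $s$. Chebyshev's inequality for oppositely ordered functions, with weight $\Gamma(q,s)s^{1/d-1}$, yields

$$\Lambda(v)/\Lambda(q)\le\Lambda_0(v)/\Lambda_0(q).$$

If $v>q$, the same argument for $-\xi$ yields $\Lambda(v)/\Lambda(q)\le\Lambda_0(1-v)/\Lambda_0(1-q)$.

It remains to check that $\Lambda_0\ge\Lambda_0(r)$ on $[1-r,r]$. The function $\Lambda_0(1-q)-\Lambda_0(q)$ vanishes at $1/2$ and $1$, and is concave in between because $\Lambda_0''$ is nondecreasing. Thus $\Lambda_0(1-r)\ge\Lambda_0(r)$, and concavity of $\Lambda_0$ finishes the proof. □

**Theorem 3.** *Every gauge $\nu$ on $\mathbb R^d$ with skewness $\sigma$ satisfies $R(\nu)\ge\rho_d(\sigma)$. Equality holds if $\nu$ is zonoidal.*

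**Proof.** Choose $y$ with $\nu(y)=1$ and $\nu(-y)=\sigma$, so that $\nu(ty)=(\sigma+1)\tau_r(t)$. Let $\xi$ be the height of a uniform point in a cone. Lemma 1 for $Z=\xi y$ and the equality case of Lemma 2 give the lower bound.

Now let $\nu$ be as in (3), and put $\beta=\max\{\langle a,x\rangle\mid\|x\|=1\}$. Then $\sigma=(1+\beta)/(1-\beta)$, i.e. $r=(1+\beta)/2$. By the Hahn–Banach theorem in $L_1(\pi)$, there is a function $b$ with $|b|\le\beta$ and $\langle a,x\rangle=\int b(u)\langle u,x\rangle\,d\pi(u)$. Therefore

$$\nu(x)=2\int\tau_{q(u)}(\langle u,x\rangle)\,d\pi(u),\qquad q(u)=\frac{1+b(u)}2\in[1-r,r].$$

Apply Lemma 2 at the point $\langle u,m\rangle$ and integrate over $u$. □

Lemma 2, applied to the product of a cone and a segment, shows that $\rho_d(\sigma)$ is nondecreasing in $d$. Its limit is $1/(er\ln(1/r))$. For zonoidal norms we obtain the following values.

| $d$ | $2$ | $3$ | $d\to\infty$ |
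|---|---|---|---|
| $R(\nu)$ | $8(2+\sqrt2)/27\approx1.0116$ | $\approx1.0225$ | $2/(e\ln2)\approx1.0615$ |

So on a planar convex region the centroid loses less than $1.2\%$, whatever the norm.

## 3. Convex regions with a bad centroid

May we expect the same for all gauges? The previous proof says that the centroid is good along each single direction. But a gauge that takes a maximum over many directions detects rare events in each of them.

Consider the gauge $\nu_\sigma^\infty(x)=\max_i\max(\sigma x_i,-x_i)$ on $\mathbb R^d$. It has skewness $\sigma$, its unit ball has $2d$ facets, and for $\sigma=1$ it is the Chebyshev norm. We denote the $\ell_p$ norm on $\mathbb R^d$ by $\ell_p^d$.

**Lemma 4.** *Let $L\ge2$ be an integer and $d\ge12L^5e^L$. Then for all $\sigma\ge1$ and $1\le p\le\infty$,*

$$R(\nu_\sigma^\infty)\ge(\sigma+1)\Big(1-\frac1L-\frac2{L^2}\Big),\qquad R(\ell_p^d)\ge2\Big(1-\frac1L-\frac2{L^2}-\frac{3L}p\Big).$$

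**Proof.** Put $k=L^2$ and consider the truncated pyramid

$$B=\{(t,y)\in\mathbb R\times\mathbb R^{k-1}\mid 0\le t\le L,\ \|y\|_\infty\le1-t/k\}.$$

Let $\xi$ be the first coordinate of a uniform point of $B$. Its law is obtained from the probability density $(1-t/k)^{k-1}$ on $[0,k]$ by conditioning on $[0,L]$. Hence $\mathbb E\xi\le k/(k+1)<1$, and the density of $\xi$ on $[0,L]$ is at least $(1-1/L)^{L^2}\ge e^{-L-1}$. Thus

$$\mathbb P(\xi\ge L-1/L)\ge\alpha:=e^{-L-1}/L.$$

Let $n=\lfloor d/k\rfloor$, so that $n\alpha\ge4L^2$. Take for $K$ the product of $n$ copies of $B$ and a cube in the remaining dimensions. A linear image of $X$ is $Z=(\xi_1,\dots,\xi_n,0,\dots,0)$, with independent copies $\xi_i$ of $\xi$.

By Chebyshev's variance inequality, with probability at least $1-1/L^2$ at least $n\alpha/2$ coordinates of $Z-\mathbb EZ$ exceed $L-1-1/L$. It follows that

$$\mathbb E\nu_\sigma^\infty(Z-\mathbb EZ)\ge\sigma(L-1-2/L),\qquad \mathbb E\|Z-\mathbb EZ\|_p\ge(L-1-2/L)(n\alpha/2)^{1/p}.$$

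Let $\mathbf 1$ have its first $n$ coordinates equal to $1$ and the others $0$. We always have

$$\nu_\sigma^\infty(Z-rL\mathbf 1)\le rL,\qquad \|Z-\tfrac L2\mathbf 1\|_p\le\tfrac L2\,n^{1/p}.$$

Now use Lemma 1 and $(\alpha/2)^{1/p}\ge e^{-3L/p}\ge1-3L/p$. □

Taking $L$ as large as allowed gives, as $d\to\infty$ and uniformly in $\sigma$,

$$R(\nu_\sigma^\infty)\ge(\sigma+1)\Big(1-\frac{1+o(1)}{\ln d}\Big).\tag{4}$$

## 4. Comparison in value for polyhedral and general gauges

Can $\sigma+1$ be approached faster than in (4)? To improve on (1) we reflect $X$ in the centroid and shrink the result. The point $X^*=g-\varepsilon(X-g)$ satisfies

$$(1+\varepsilon)(X-g)=(X-m)-(X^*-m).\tag{5}$$

So we gain a factor $1+\varepsilon$ if $X^*$ is on average no farther from $m$ than $X$.

Call $\nu$ *$(\varepsilon,\delta)$-reflective* if the following holds for every convex body $D$ and every affine function $\lambda$ with $\nu\le\lambda$ on $D$. If $U$ is uniform on $D$ and $U^*=\mathbb EU-\varepsilon(U-\mathbb EU)$, then

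$$\mathbb P\big(\nu(U^*)>\lambda(U^*)\big)\le\delta.$$

This property concerns pointwise bounds on $\nu$, whereas we only control its average. Cutting $K$ along level sets of $\nu$ would provide pointwise bounds, but would move the centroid. We avoid this by tilting the level sets, using the regression quantiles of Koenker and Bassett (1978).

**Lemma 5.** *Let $Y$ be uniform on a convex body $K_0$ with centroid $0$. Let $h\ge0$ be strictly convex on $\mathbb R^d$, and $\eta=\mathbb Eh(Y)$. For each $q\in(0,1)$ there are $t_q\ge0$ and $b_q\in\mathbb R^d$ such that*

$$D_q=\{y\in K_0\mid h(y)\le t_q+\langle b_q,y\rangle\}$$

*is a convex body with centroid $0$ and $\mathbb P(Y\in D_q)=q$. Moreover $t_q$ is nondecreasing in $q$, and*

$$\int_0^1t_q\,dq\le\eta,\qquad \mathbb E\langle b_q,Y\rangle_-\le\frac{\eta}{1-q}.$$

**Proof.** Consider

$$\begin{aligned}J_q(t,b)&=\mathbb E\big(h(Y)-t-\langle b,Y\rangle\big)_++(1-q)t\\&=\mathbb E\,\tau_{1-q}\big(h(Y)-t-\langle b,Y\rangle\big)+(1-q)\eta.\end{aligned}$$

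The second form shows that $J_q$ is nonnegative and coercive. Let $(t_q,b_q)$ be a minimiser and $j(q)$ the minimum. Then $0\le j(q)\le J_q(0,0)=\eta$.

A strictly convex function agrees with an affine one in at most two points of any line, hence only on a null set. So $J_q$ is differentiable, and its optimality conditions read

$$\mathbb P(Y\notin D_q)=1-q,\qquad\mathbb E[Y;\,Y\notin D_q]=0.$$

The compact convex set $D_q$ thus has probability $q$ and centroid $0$. In particular $0\in D_q$, so $t_q\ge h(0)\ge0$.

For all $q,q'$ we have $j(q')\le j(q)-(q'-q)t_q$. Hence $j$ is concave with supergradient $-t_q$. It follows that $t_q$ is nondecreasing and $\int_0^1t_q\,dq=j(0+)-j(1-)\le\eta$.

Finally, $\langle b_q,Y\rangle_-\le(h(Y)-t_q-\langle b_q,Y\rangle)_++t_q$, and the right-hand side has expectation at most $j(q)/(1-q)$. □

**Lemma 6.** *If $\nu$ is $(\varepsilon,\delta)$-reflective, with $\varepsilon>0$ and $0<\delta\le1/4$, then*

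$$R(\nu)\le(\sigma+1)\,\frac{1+\varepsilon\omega}{1+\varepsilon},\qquad \omega=16\sqrt\delta+\frac{3\varepsilon}{\delta^2}.$$

**Proof.** Translate and scale $K$ so that $m=0$ and $f(m)=\mathbb E\nu(X)=1$. Put $Y=X-g$ and $\eta=1-\nu(g)\ge0$. If $\eta\ge2\varepsilon$, then (1) gives

$$f(g)\le1+\sigma(1-2\varepsilon)\le(\sigma+1)(1-\varepsilon),$$

which suffices. So assume $\eta<2\varepsilon$.

Let $u$ be a subgradient of $\nu$ at $g$, so that $\langle u,\cdot\rangle\le\nu$ with equality at $g$. Put

$$h(y)=\nu(g+y)-\langle u,g+y\rangle,\qquad\zeta=\langle u,Y\rangle,\qquad H=h(-\varepsilon Y).$$

Then $h$ is convex and nonnegative, and $\mathbb Eh(Y)=\eta$. Also $\mathbb E\zeta=0$ and $\zeta\le\nu(X)$. Thus $\mathbb E\zeta_+\le1$, and (2) gives $\mathbb E\zeta^2\le64$.

We first bound $H$ outside a small event. For $\theta>0$ apply Lemma 5 to $h(y)+\theta\|y\|_2^2$, and call the mean of this function $\eta_\theta$. On the body $g+D_q$, whose centroid is $g$, we have

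$$\nu(x)\le\langle u,x\rangle+t_q+\langle b_q,x-g\rangle.$$

Conditioning on $Y\in D_q$ and using reflectivity, we get

$$\mathbb P\big(H\le t_q-\varepsilon\langle b_q,Y\rangle\big)\ge q(1-\delta)\ge q-\delta.$$

For $q\le1-\delta$, Markov's inequality gives $\mathbb P(\langle b_q,Y\rangle_->\eta_\theta/\delta^2)\le\delta$. Therefore

$$\mathbb P\big(H\le t_q+\varepsilon\eta_\theta/\delta^2\big)\ge q-2\delta.$$

So for $0<s\le1-3\delta$ the lower $s$-quantile of $H$ is at most $t_{s+2\delta}+\varepsilon\eta_\theta/\delta^2$.

Let $\Omega$ be an event of probability $1-3\delta$ on which $H$ takes its smallest values. It exists because the law of $Y$ has no atoms. Integrating the quantile bound and letting $\theta\to0$ yields

$$\mathbb E[H;\Omega]\le\eta+2\varepsilon^2/\delta^2.\tag{6}$$

Now put $V=\nu(X)+\sigma(\nu(g)-\varepsilon\zeta)$, which has mean $1+\sigma(1-\eta)$. Since $\nu(X^*)=\nu(g)-\varepsilon\zeta+H$, identity (5) gives

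$$(1+\varepsilon)\nu(Y)\le V+\sigma H.$$

We use this on $\Omega$. On its complement we use (1), together with $\nu(X)=\nu(g)+\zeta+h(Y)$ and $\nu(g)\le1$:

$$\begin{aligned}(1+\varepsilon)\nu(Y)&\le V+\varepsilon\big(\nu(X)+\sigma\nu(g)+\sigma\zeta\big)\\&\le V+\varepsilon\big((\sigma+1)(1+\zeta)+h(Y)\big).\end{aligned}$$

By Cauchy–Schwarz, $\mathbb E[1+\zeta;\Omega^c]\le3\delta+8\sqrt{3\delta}\le16\sqrt\delta$. Taking expectations and using (6), we obtain

$$\begin{aligned}(1+\varepsilon)f(g)&\le1+\sigma+2\sigma\varepsilon^2/\delta^2+16(\sigma+1)\varepsilon\sqrt\delta+2\varepsilon^2\\&\le(\sigma+1)(1+\varepsilon\omega).\qquad\square\end{aligned}$$

For polyhedral gauges this matches (4), including the constant.

**Theorem 7.** *Consider the gauges of skewness $\sigma$, in any dimension, whose unit ball is a polytope with at most $N$ facets. As $N\to\infty$, uniformly in $\sigma\ge1$,*

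$$\sup_\nu R(\nu)=(\sigma+1)\Big(1-\frac{1+o(1)}{\ln N}\Big).$$

*For the Chebyshev norm, $R(\ell_\infty^d)=2-(2+o(1))/\ln d$ as $d\to\infty$.*

**Proof.** The lower bounds follow from (4), with $d=\lfloor N/2\rfloor$ for the first statement.

For the upper bounds, let $U$ be uniform on a convex body and let $\xi\ge0$ be an affine function of $U$. We claim that for all $t>0$,

$$\mathbb P\big(\xi>(1+t)\mathbb E\xi\big)\le e^{-t}.\tag{7}$$

We may assume that $\xi$ is nonconstant with mean $1$. Its survival function is log-concave and equals $1$ at $0$. If (7) failed, we would therefore have

$$1=\mathbb E\xi>\int_0^{1+t}e^{-ts/(1+t)}\,ds=\frac{(1+t)(1-e^{-t})}{t}\ge1,$$

a contradiction.

Write $\nu=\max_{j\le N}\langle a_j,\cdot\rangle$, and let $D,\lambda,U$ be as in the definition of reflectivity. Each $\xi_j=\lambda(U)-\langle a_j,U\rangle$ is nonnegative, and

$$\lambda(U^*)-\langle a_j,U^*\rangle=(1+\varepsilon)\mathbb E\xi_j-\varepsilon\xi_j.$$

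By (7) this is negative with probability at most $e^{-1/\varepsilon}$. So $\nu$ is $(\varepsilon,Ne^{-1/\varepsilon})$-reflective.

For large $N$ apply Lemma 6 with $\delta=(\ln N)^{-2/5}$ and $\varepsilon=1/\ln(N/\delta)$. Then $\omega\le19(\ln N)^{-1/5}$ and $\varepsilon=(1-o(1))/\ln N$. □

To replace the number of facets by the dimension we need a much deeper tool. For $d\ge2$, let $Y$ be a log-concave random vector in $\mathbb R^d$ with mean $0$ and identity covariance, and let $G$ be standard Gaussian. Then every gauge $\gamma$ satisfies

$$\frac{\mathbb E\gamma(G)}{C_0\sqrt{\ln d}}\le\mathbb E\gamma(Y)\le C_0\sqrt{\ln d}\;\mathbb E\gamma(G).\tag{8}$$

This is Theorem 1.2 in the preprint of Bizeul (2026). It combines the upper bound of Eldan and Lehec (2014), the lower bound of Bizeul and Klartag (2025), and the third moment estimate of Letwin (2026). We use it only in the next theorem. The step from (8) to containment of most of one body in a multiple of another follows Bizeul and Klartag (2025, Theorem 1.3).

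**Theorem 8.** *For $d\ge2$ and $\sigma\ge1$, the supremum over all gauges of skewness $\sigma$ on $\mathbb R^d$ satisfies*

$$(\sigma+1)\Big(1-\frac C{\ln d}\Big)\le\sup_\nu R(\nu)\le(\sigma+1)\Big(1-\frac c{\ln d}\Big).$$

**Proof.** The lower bound follows from (4), after enlarging $C$ to cover small $d$.

Let $U$ be uniform on a convex body $D$. The probability that $U^*\notin D$ is affinely invariant, so we may assume that $U$ has mean $0$ and identity covariance. Let $\gamma$ be the gauge with unit ball $D$. Applying (8) to $-U$ and to $U$ gives

$$\mathbb E\gamma(-U)\le C_0^2\ln d\;\mathbb E\gamma(U)\le C_0^2\ln d.$$

By Markov's inequality, $\mathbb P(U^*\notin D)\le C_0^2\varepsilon\ln d$. So every gauge on $\mathbb R^d$ is $(\varepsilon,C_0^2\varepsilon\ln d)$-reflective.

Take $\delta=2^{-12}$ and $\varepsilon=c_0/\ln d$, with $c_0$ so small that $C_0^2c_0\le\delta$ and $3\varepsilon/\delta^2\le1/4$. Then $\omega\le1/2$, and Lemma 6 gives $R(\nu)\le(\sigma+1)(1-\varepsilon/4)$. □

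## 5. Comparison in value for $\ell_p$ norms

In high dimension the worst case is about $1.06$ for $p\le2$, and almost $2$ for $p=\infty$. What happens in between? The gap turns out to be governed by $\sqrt p$.

**Lemma 9.** *For every $d$ and every $1\le p<\infty$ we have $R(\ell_p^d)\le2-c/\sqrt p$.*

**Proof.** Theorem 3 covers $p\le2$, so let $p>2$ and write $\|\cdot\|$ for the $\ell_p$ norm. If $g=m$ there is nothing to prove. Otherwise, after translation, scaling and sign changes, we have $m=0$, $\|g\|=1$ and all $g_i\ge0$. Put

$$F=f(m)=\mathbb E\|X\|\ge1,\qquad S=\sum_ig_i^{p-1}X_i,\qquad\Omega=\{S\ge1\}.$$

Then $S\le\|X\|$ by Hölder's inequality, $\mathbb ES=1$, and $\mathbb P(\Omega)\ge1/e$ by (2). We always have

$$\|X-g\|\le\|X\|+1,\qquad\text{hence}\qquad f(g)/F\le1+1/F.\tag{9}$$

*Large $p$.* Put $\varepsilon=1/\sqrt p$. By (9) we may assume $F\le1+\varepsilon$. For the indices with $g_i>0$ let $w_i=g_i^p$ and $Z_i=X_i/g_i$. Pointwise,

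$$\sum_{i:\ Z_i>(1+\varepsilon)\|X\|}w_i\le(1+\varepsilon)^{-p}\le2^{-\sqrt p}.$$

Call $i$ exceptional if $\mathbb P(Z_i>(1+\varepsilon)\|X\|)>1/1000$. Taking expectations shows that the exceptional indices have total weight at most $1000\cdot2^{-\sqrt p}$.

The variable $(1+\varepsilon)\|X\|-S$ is nonnegative with mean at most $3\varepsilon$. So by Markov's inequality each nonexceptional index satisfies

$$\mathbb P(Z_i-S>3000\varepsilon)\le1/500.$$

On the other hand, any $\zeta$ as in (2) satisfies

$$s/8\le\mathbb E\zeta_+\le s/16+s\,\mathbb P(\zeta>s/16)^{1/2},$$

whence $\mathbb P(\zeta>s/16)\ge1/256$. For nonexceptional $i$, the centred variable $Z_i-S$ must thus have standard deviation at most $48000\varepsilon$. By (2),

$$\mathbb P(Z_i-S<-1)\le e^{1-\sqrt p/48000}.$$

Let $W=\sum_{i:X_i<0}g_i^p$. On $\Omega$, the inequality $Z_i<0$ implies $Z_i-S<-1$. Therefore, for all sufficiently large $p$,

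$$\mathbb E[W\mid\Omega]\le e\big(1000\cdot2^{-\sqrt p}+e^{1-\sqrt p/48000}\big)\le e^{-c_1\sqrt p}.$$

Jensen's inequality then gives $\mathbb E[W^{1/p}\mid\Omega]\le e^{-c_1\varepsilon}$.

The part of $X-g$ on the coordinates with $X_i<0$ has norm at most $\|X\|+W^{1/p}$. On the other coordinates $|X_i-g_i|^p\le X_i^p+g_i^p$. Since $\|X\|\ge1$ on $\Omega$, we have there

$$\|X-g\|\le3^{1/p}\big(\|X\|+W^{1/p}\big).$$

Using (9) outside $\Omega$, we obtain

$$f(g)\le3^{1/p}\big(F+1-(1-e^{-c_1\varepsilon})/e\big)\le3^{1/p}(2-c_2\varepsilon)F.$$

As $3^{1/p}=1+O(\varepsilon^2)$, the lemma holds for all $p$ above some absolute constant $p_0$.

*The range $2<p\le p_0$.* Fix $\delta\in(0,1/4]$ with $2^{p_0}((1+\delta)^{p_0}-1)\le1$. By (9) we may assume $F\le1+\delta^2$. Markov's inequality for $\|X\|-S$ shows that the event $\Omega\cap\{\|X\|\le S+\delta\}$ has probability at least $1/e-\delta>1/10$.

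On this event $x=X/S$ satisfies $1\le\|x\|\le1+\delta$ and $\|x+g\|\ge2$. Clarkson's inequality

$$\|x+g\|^p+\|x-g\|^p\le2^{p-1}(\|x\|^p+\|g\|^p)$$

then gives $\|x-g\|\le1$. Hence $\|X-g\|\le\|X\|-\|x\|+1\le\|X\|$. Using (9) elsewhere, we get $f(g)\le F+9/10\le1.9F$. □

**Theorem 10.** *For all $d\ge2$ and $1\le p\le\infty$,*

$$c\Big(\frac1{\sqrt p}+\frac1{\ln d}\Big)\le2-R(\ell_p^d)\le C\Big(\frac1{\sqrt p}+\frac1{\ln d}\Big).$$

**Proof.** For the right-hand inequality put $L=\lfloor\min(\sqrt p,\tfrac12\ln d)\rfloor$. If $L$ exceeds a suitable absolute constant, Lemma 4 applies and gives the claim. Otherwise $R\ge1$ suffices.

For the left-hand inequality let $c_3\le1$ be a valid constant in Lemma 9, and put $M=4/c_3$ and $p'=(M\ln d)^2$. If $p\le p'$, Lemma 9 suffices. If $p>p'$, then $\|x\|_p\le\|x\|_{p'}\le d^{1/p'}\|x\|_p$, so

$$R(\ell_p^d)\le d^{1/p'}R(\ell_{p'}^d)\le2\exp\Big(\frac1{M^2\ln d}-\frac{c_3}{2M\ln d}\Big)=2\exp\Big(-\frac1{M^2\ln d}\Big).\qquad\square$$

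## 6. Concluding remarks

The success of the centroid in planar experiments with a norm does not need symmetry: large uniform samples from any convex region will show it. Such experiments say little about the clustered demand for which the factor $2$ is approached. With uniform demand on a convex body one can still come within a factor $1-\varepsilon$ of $\sigma+1$, but by Theorem 8 the least dimension in which this happens is $e^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$.

We have made no attempt to optimise the absolute constants, and two questions remain open. Does Theorem 8 hold with $1+o(1)$ in place of both constants, as Theorem 7 suggests? And what is the exact worst case over all planar gauges of a given skewness $\sigma>1$?
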